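# Uniformly Interior Safe Points for Resilient Vector Consensus Using Tverberg Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In resilient vector consensus, an agent receives $N$ states in $\mathbb R^d$, up to $F$ of them adversarial, and moves towards a point in the convex hull of the normal ones. A Tverberg partition into $F+1$ parts certifies such a point. The interior guarantees used for consensus assume general position, which adversaries can violate, and give no uniform distance to the boundary. We prove a quantitative Tverberg theorem that needs no assumption on position.

If $N>2(d+1)F$, there are a partition and a point $z$ such that the hull of every part contains $z\pm\rho(x-z)$ for all but $2(d+1)F$ of the states $x$, where $\rho=1/((d+1)^2(F+1))$. If $N\ge(d+2)(2F+1)$, the number of exceptions drops to $2dF$, with a smaller explicit $\rho(d,F)>0$. The number $2dF$ is optimal for all $d$ and $F$, even when no partition is required.

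The method also splits any $2(d+1)(r-1)+1$ convex bodies of unit volume into $r$ groups whose hulls share volume at least $((d+1)^2r)^{-d}$. No positive bound holds for $2d(r-1)$ bodies. These are existence results, and we give no algorithm that is polynomial in $d$.

## 1. Introduction

Resilient vector consensus asks the normal agents of a network to agree on a point in the convex hull of their initial states, although some unidentified agents behave arbitrarily [1–4]. The usual algorithms let each agent move towards a point that lies in the hull of its normal neighbors, whichever neighbors are adversarial. Park and Hutchinson [2] obtain this point from a Tverberg partition. Abbas, Shabbir, Li and Koutsoukos [1] use centerpoints instead, and show that an *interior* safe point exists in every dimension when $N\ge(d+1)(F+1)$ states are in general position.

This leaves three difficulties. Adversaries choose their own states, so general position cannot be enforced. An interior point may be arbitrarily close to the boundary, where it neither absorbs errors nor forces progress. Finally, testing a centerpoint is coNP-complete (see [1]), whereas a Tverberg partition can be checked by linear programming.

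We therefore look for a point that is certified by a partition and has a guaranteed *margin*. The margin is measured against the received states themselves, after a few are ignored. Our contributions are the following.

- For any $N>2(d+1)F$ states, margin $1/((d+1)^2(F+1))$ is achievable with $2(d+1)F$ ignored states (Theorem 4.7).
- For $N\ge(d+2)(2F+1)$, it suffices to ignore $2dF$ states. The margin is then exponentially small in $F$. It is polynomial in $1/d$ and $1/F$ once $N\ge2(d+2)^2F$ (Theorem 4.8).
- No positive margin can be guaranteed if fewer than $2dF$ states are ignored, or if $N\le2dF$. This holds even without a certificate and in general position (Proposition 4.2).
- On sufficiently robust networks, such points give exact safety and geometric convergence despite proportionally small errors (Proposition 4.9).
- We determine, within a factor $1+1/d$, how many convex bodies are needed in the volume version of Tverberg's theorem, when the volume guarantee may depend on $d$ and $r$ (Corollary 4.11).

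Quantitative convexity began with Bárány, Katchalski and Pach [8]. They showed that $2d$ replaces $d+1$ in Helly's theorem when a common point is replaced by a common volume; see [9] for a version with homothetic copies. For Tverberg's theorem with $r$ parts, the quantitative bounds of De Loera, La Haye, Rolnick and Soberón [10] and the volume bound of Sarkar, Xue and Soberón [11] use a number of sets of order $d^2r$. We bring the dependence on $d$ down to linear, with the correct leading constant.

Our proof uses Sarkaria's tensor construction [12] in the form given by Bárány and Onn [13]. It also uses a determinant-weighted covering identity, which is an instance of the fan displacement rule of Fulton and Sturmfels [14]. Hajiaghayi [15] recently used this identity, and the convexity of the associated first moments, to find ordinary Tverberg partitions in randomized polynomial time. Lemma 4.4 is closely related to that convexity statement. The new step is to maximize the covering constant over subsets of the input. The maximizing subset can then balance simplices of prescribed weight placed in all the parts.

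Section 2 fixes notation, and Section 3 recalls the consensus algorithm. Section 4 contains the results and proofs. Section 5 works through an example, and Section 6 concludes.

## 2. Notations and Preliminaries

Throughout, $d,F\ge1$, and $X$ is an indexed family of $N>F$ points of $\mathbb R^d$. Points may coincide, and subsets are subsets of indices. We write
$$D=d+1,\qquad r=F+1,\qquad n=DF,\qquad \hat x=(x,1)\in\mathbb R^D .$$
The points are in *general position* if any $D$ of them are affinely independent. We write $A-i+x$ for $(A\setminus\{i\})\cup\{x\}$, and identify a simplex with its vertex set.

*Normal and Adversarial Agents –* The agents form a set $\mathcal V$ and communicate over a directed graph that may change with time. A neighborhood includes the agent itself, and that of a normal agent contains at most $F$ adversaries. An adversary may send different, arbitrary states to different neighbors.

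*Resilient Vector Consensus –* *Safety* means that normal states stay in the hull of the initial normal states. *Agreement* means that their pairwise distances tend to zero.

*Robust Graphs –* A graph is *$q$-robust* [16] if, of any two disjoint nonempty vertex sets, one contains a vertex with at least $q$ in-neighbors outside that set.

## 3. Background and the Resilient Vector Consensus Algorithm

The *safe region* of $X$ is the intersection of the hulls of all its subsets of size $N-F$. It lies in the hull of the normal states. For a partition $X=X_1\cup\dots\cup X_r$, the set $\bigcap_j\operatorname{conv}X_j$ is a *Tverberg region*. Any $F$ points miss one of the $r$ parts, so every Tverberg region lies in the safe region. Some Tverberg region is nonempty when $N>(d+1)F$ [5].

In the approximate distributed robust convergence (ADRC) algorithm [2], a normal agent $i$ picks a safe point $s_i(t)$ of its neighborhood and sets
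$$x_i(t+1)=\alpha_i(t)s_i(t)+(1-\alpha_i(t))x_i(t). \tag{1}$$
The interior Tverberg points used in [2] come from results of Reay and Roudneff [6, 7], for $d\le8$ and general position.

Being interior does not by itself force agreement. Take a complete graph with no adversaries and two clusters of agents. Let each cluster consist of $r$ simplices with a common interior point, $z_1$ for the first cluster and $z_2\ne z_1$ for the second. Suppose every agent uses the point of its own cluster, with step size $1/2$. Each cluster then shrinks homothetically towards its point. Both points remain interior to Tverberg regions forever, and the clusters never meet.

This leads to three questions.

1. Can a Tverberg region have a margin that depends only on $d$ and $F$, whatever states are received?
2. How many states must be ignored to obtain it?
3. Does the certificate force us to ignore more states than an uncertified safe point would?

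## 4. Uniformly Interior Safe Points Using Tverberg Partitions

### 4.1 Uniformly Interior Points

For $z\in\mathbb R^d$ and nonempty $R\subseteq X$, let
$$Z(z,R)=\operatorname{conv}\{\pm(x-z):x\in R\}.$$

**Definition 4.1** *(Uniformly interior point).* A point $z$ is *$(\kappa,\rho)$-interior* to a convex set $K$ if there is a nonempty $R\subseteq X$ such that
$$|X\setminus R|\le\kappa\qquad\text{and}\qquad z+\rho\,Z(z,R)\subseteq K .$$
We call $\rho$ the *margin*, and the points of $X\setminus R$ *ignored*.

The definition is affinely invariant. It implies that $K$ contains a translate of $\rho\operatorname{conv}R$. If $R$ affinely spans $\mathbb R^d$, then $z$ is interior to $K$ in the usual sense. Otherwise the margin extends only along $Z(z,R)$. This is unavoidable, since all states may coincide.

### 4.2 Necessary Condition

The obstruction is the classical cross-polytope.

**Proposition 4.2.** *Suppose that $\kappa<2dF$ or $N\le2dF$. For every $\rho>0$ there are $N$ points in general position whose safe region has no $(\kappa,\rho)$-interior point.*

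*Proof:* Use the maximum norm. Place $\min(N,2dF)$ *outer* points within $\varepsilon$ of the vectors $\pm e_k$, at most $F$ near each vector. Place the other points within $\varepsilon$ of the origin. This can be done in general position.

Each halfspace $\pm x_k\le\varepsilon$ misses at most $F$ points, so the safe region lies in $[-\varepsilon,\varepsilon]^d$. Any admissible $R$ contains an outer point $x$. If both points $z\pm\rho(x-z)$ lie in this cube, then $\rho(1-2\varepsilon)\le\varepsilon$. This fails for small $\varepsilon$. ∎

### 4.3 Sufficient Condition in Arbitrary Dimension

The plan is to put a simplex in each part, with weight one on every vertex. These simplices supply the margin. A separate set of $n$ points then makes the weighted sums of the parts equal. The main task is to keep the weights on this set small.

Let $C_1,\dots,C_n$ be finite indexed families of vectors in $\mathbb R^n$. A *selection* $\sigma=(\sigma_1,\dots,\sigma_n)$ takes one member from each family. We include a proof of the covering identity (see [14, 15]) because we need it for degenerate families.

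**Lemma 4.3.** *If each $C_i$ has sum zero, then*
$$f(\xi)=\sum_{\sigma:\ \xi\in\operatorname{cone}\sigma}|\det\sigma|$$
*has the same value at all $\xi$ outside the linear hyperplanes spanned by members of the families.*

*Proof:* The function is constant on each chamber of the arrangement of these hyperplanes. Take two chambers adjacent across a hyperplane $H$. Let $\xi_0$ be a point of their common wall that lies on no other hyperplane of the arrangement.

The cone of a nonsingular selection contains exactly one of the two chambers precisely when $\xi_0$ lies in the relative interior of one of its facets. This facet is $\operatorname{cone}\tau\subset H$, where $\tau$ omits the member of one family $C_i$.

Fix $i$ and $\tau$. A vector $c\in C_i$ contributes $\pm|\det(\tau,c)|$ to the jump of $f$, with the sign given by its side of $H$. Up to one overall sign, these contributions add up to $\det(\tau,\sum_{c\in C_i}c)=0$. ∎

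Let $\omega_1,\dots,\omega_F$ be the standard basis of $\mathbb R^F$, and let $\omega_r=-\omega_1-\dots-\omega_F$. Subscripts of $\omega$ are read modulo $r$. For $y_1,\dots,y_r\in\mathbb R^D$ and any integer $s$,
$$\sum_j y_j\otimes\omega_{j+s}=0\iff y_1=\dots=y_r. \tag{2}$$

Each point $x$ gives a family $C_x=(\hat x\otimes\omega_j)_{j=1}^r$ in $\mathbb R^n$ with sum zero. For a set $A$ of $n$ points, let $W(A)$ be the constant of Lemma 4.3 for the families $C_a$, $a\in A$.

If $A$ is in general position, then $W(A)>0$. Indeed, split $A$ into $F$ groups of $D$ points and use $\omega_j$ on the $j$th group. This selection is nonsingular, so its cone has interior points.

The next lemma is an analogue of Cramer's rule for partitions, with $W$ in place of the determinant.

**Lemma 4.4.** *Let $A,B_1,\dots,B_r$ be disjoint subsets of $X$, with $|A|=n$ and $W(A)>0$. Let $B=\bigcup_jB_j$ and $I\subseteq A$. There are a partition of $A$ into possibly empty sets $A_1,\dots,A_r$ and weights $\lambda_a\ge0$ such that the vector*
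$$\sum_{b\in B_j}\hat b+\sum_{a\in A_j}\lambda_a\hat a \tag{3}$$
*is the same for all $j$, and*
$$\sum_{i\in I}\lambda_i\le\sum_{i\in I}\sum_{x\in B}\frac{W(A-i+x)}{W(A)} . \tag{4}$$

*Proof:* For $i\in A$ and $\xi,c\in\mathbb R^n$, define
$$\psi_i(\xi,c)=\sum_{\tau:\ \xi\in\operatorname{cone}(\tau,c)}|\det(\tau,c)|,$$
where $\tau$ runs over the selections from the families $C_a$, $a\in A\setminus\{i\}$. By Lemma 4.3, $\sum_{c\in C}\psi_i(\xi,c)$ is constant almost everywhere for each family $C$ with sum zero. For $C=C_x$ the constant is $W(A-i+x)$.

*Step 1: Subadditivity.* Let $c=c_1+\dots+c_t$. Apply the preceding statement to the families $(-c,c_1,\dots,c_t)$ and $(-c,c)$, and subtract. It follows that $\sum_l\psi_i(\xi,c_l)-\psi_i(\xi,c)$ is constant almost everywhere.

If $\det(\tau,c)\ne0$, the closed cone generated by $(\tau,c)$ does not contain $-c$. Hence $\psi_i(\xi,c)=0$ for all $\xi$ near $-c$, and the constant is nonnegative. Thus
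$$\psi_i(\xi,c)\le\sum_l\psi_i(\xi,c_l)\qquad\text{for almost all }\xi. \tag{5}$$

*Step 2: A weighted family of solutions.* For $s=1,\dots,r$, put
$$g_s=\varepsilon e+\sum_j\sum_{x\in B_j}\hat x\otimes\omega_{j+s}.$$
Here $e$ is a fixed vector outside all hyperplanes spanned by members of the $C_a$, $a\in A$. For small $\varepsilon>0$, every $-g_s$ also avoids these hyperplanes.

Let $\Sigma_s$ be the set of nonsingular selections $\sigma=(\sigma_a)_{a\in A}$ whose cone contains $-g_s$. Then
$$\sum_{\sigma\in\Sigma_s}|\det\sigma|=W(A). \tag{6}$$
Each $\sigma\in\Sigma_s$ gives a unique expansion $-g_s=\sum_a\lambda_a^{s,\sigma}\sigma_a$, and all its coefficients are positive.

*Step 3: The average coefficient.* Fix $i\in I$ and $c\in C_i$. Let $\sigma=(\tau,c)\in\Sigma_s$, where $c=\sigma_i$. Cramer's rule gives
$$\lambda_i^{s,\sigma}|\det\sigma|=|\det(\tau,g_s)|.$$
Moreover,
$$-c=\frac1{\lambda_i^{s,\sigma}}\Big(g_s+\sum_{a\ne i}\lambda_a^{s,\sigma}\sigma_a\Big),$$
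so $-c$ is interior to $\operatorname{cone}(\tau,g_s)$. For almost all $\xi$ close enough to $-c$, inequality (5) now yields
$$
\begin{aligned}
\sum_s\sum_{\sigma\in\Sigma_s,\ \sigma_i=c}\lambda_i^{s,\sigma}|\det\sigma|
&\le\sum_s\psi_i(\xi,g_s)\\
&\le r\,\psi_i(\xi,\varepsilon e)+\sum_{x\in B}\sum_{l=1}^r\psi_i(\xi,\hat x\otimes\omega_l)\\
&=O(\varepsilon)+\sum_{x\in B}W(A-i+x).
\end{aligned}
$$

Sum this over the $r$ members $c$ of $C_i$ and over $i\in I$. By (6), the pairs $(s,\sigma)$ have total weight $rW(A)$. Some pair therefore satisfies (4) up to an error $O(\varepsilon)$.

Let $\varepsilon\to0$ along a sequence on which this pair is fixed. The coefficients converge because $\sigma$ is nonsingular. Put $a$ in $A_j$ when $\sigma_a=\hat a\otimes\omega_{j+s}$. By (2), the vectors (3) are equal. ∎

Next we choose the simplices. Say that $B$ *controls* $Y$ with bound $\Gamma$ if every $\hat y$, $y\in Y$, is a linear combination of the vectors $\hat b$, $b\in B$, with coefficients in $[-\Gamma,\Gamma]$. The following facts are standard.

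**Lemma 4.5.** *Let $Y$ be a finite set that affinely spans $\mathbb R^d$.*

*(a) A simplex of maximum volume in $Y$ controls $Y$ with bound $1$.*

*(b) A simplex of maximum volume among those with a given vertex $q\in Y$ controls $Y$ with bound $D$.*

*(c) If $B$ controls a simplex $B'$ with bound $D$, and $B'$ controls a set $Y'$ with bound $1$, then $B$ controls $Y'$ with bound $D^2$.*

*Proof:* The absolute value of the barycentric coordinate of $y$ at a vertex is the factor by which the volume changes when $y$ replaces that vertex. This proves (a). In (b) it bounds all coordinates but one by $1$, and the coordinates sum to $1$. Part (c) follows by substitution. ∎

**Lemma 4.6.** *Suppose that the vectors (3) all equal $m\hat z$, with $m>0$, and that every $B_j$ controls $R$ with bound $\Gamma$. Then every $\operatorname{conv}(A_j\cup B_j)$ contains $z+\rho Z(z,R)$, where $\rho=1/(m\Gamma+1)$.*

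*Proof:* For $x\in R$, the point $z\pm\rho(x-z)$ lifts to $(1\mp\rho)\hat z\pm\rho\hat x$. Expand $\hat z$ by (3), and expand $\hat x$ in terms of $B_j$. The coefficients on $A_j$ are nonnegative. Those on $B_j$ are at least $(1-\rho)/m-\rho\Gamma=0$. The last coordinate shows that they sum to $1$. ∎

We call $m$ the *mass*. It is the total weight of each part. We can now answer the first question.

**Theorem 4.7.** *Any $N>2(d+1)F$ points in $\mathbb R^d$ have a partition into $F+1$ parts whose Tverberg region has a $(2(d+1)F,\rho)$-interior point, where*
$$\rho=\frac1{(d+1)^2(F+1)} .$$

*Proof:* We may assume general position. Every $X$ is a limit of configurations in general position, there are finitely many choices of the partition and of $R$, and the point $z$ stays bounded. So the conclusion passes to the limit.

Choose an $n$-subset $A\subset X$ that maximizes $W$. From $X\setminus A$, remove $F$ simplices $B_1,\dots,B_F$ in turn, each of maximum volume among the points still present. Let $R$ be the remainder, so that $|R|=N-2DF\ge1$.

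Put $B_r=R$ if $|R|\le D$. Otherwise let $B_r$ be a simplex of maximum volume in $R$. Every $B_j$ controls $R$ with bound $1$.

Apply Lemma 4.4 with $I=A$. By the choice of $A$, every ratio in (4) is at most $1$. Since $|B|\le rD$, adding the masses of the $r$ parts gives $rm\le rD+nrD$. Hence
$$m+1\le D+D^2F+1\le D^2r .$$
Apply Lemma 4.6, and assign the unused points to arbitrary parts. ∎

### 4.4 The Optimal Number of Ignored Points

The proof above ignores $2F$ more points than Proposition 4.2 requires. To save them, we arrange that $F$ points of $A$, and one vertex of each of $B_1,\dots,B_F$, belong to $R$.

**Theorem 4.8.** *Any $N$ points in $\mathbb R^d$ have a partition into $F+1$ parts whose Tverberg region has a $(2dF,\rho)$-interior point, in each of the following cases:*

*(a) $N\ge(d+2)(2F+1)$ and $\ 1/\rho=(d+1)^4(F+1)\binom{(d+1)F}{F}$;*

*(b) $N\ge2(d+2)^2F$ and $\ 1/\rho=(d+1)^4(F+1)^2$.*

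*Proof:* As before, we may assume general position, and unused points go to arbitrary parts.

(a) Choose an $n$-subset $A^0$ that maximizes $W$. From its complement, remove simplices $B_1^0,\dots,B_r^0$ in turn, each of maximum volume. The remainder $G$ has at least $2F$ points. Each $B_j^0$ controls
$$G_j=B_j^0\cup\dots\cup B_r^0\cup G$$
with bound $1$. Pick distinct points $p_1,\dots,p_F,q_1,\dots,q_F$ in $G$.

We first exchange the points $p_1,\dots,p_F$ into $A^0$. Suppose that $0\le f<F$, and that $A^f$ consists of $p_1,\dots,p_f$ and $n-f$ points of $A^0$. Apply Lemma 4.4 to $A^f$, with $I=A^f\cap A^0$, $B_1=\{p_{f+1}\}$ and the other $B_j$ empty.

The mass is at least $1$. At least $F-f$ of the parts $2,\dots,r$ contain none of $p_1,\dots,p_f$, and their weight comes entirely from $I$. Thus $\sum_{i\in I}\lambda_i\ge F-f$. By (4), some $i\in I$ gives a set $A^{f+1}=A^f-i+p_{f+1}$ with
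$$W(A^{f+1})\ge\frac{F-f}{n-f}\,W(A^f).$$
Consequently $A=A^F$ satisfies $W(A)\ge W(A^0)/\binom nF$.

The $F$ released points form the set $E_0=A^0\setminus A$. We pass them down through the simplices. For $j=1,\dots,F$, let
$$Y_j=E_{j-1}\cup B_j^0\cup\{q_j\}.$$
Let $B_j$ be a simplex of maximum volume in $Y_j$ among those with vertex $q_j$, and put $E_j=Y_j\setminus B_j$. Finally, let $B_r$ be a simplex of maximum volume in $E_F\cup B_r^0$. The sets $A,B_1,\dots,B_r$ are disjoint.

Let $R=E_F\cup G_r$. Its complement consists of $A\cap A^0$ and the sets $B_j\setminus\{q_j\}$, $j\le F$, so it has exactly $2dF$ points. For every $j\le r$ we have $R\subseteq E_{j-1}\cup G_j$. By Lemma 4.5, $B_j$ controls $E_{j-1}\cup B_j^0$ with bound $D$, and hence controls $R$ with bound $D^2$.

Apply Lemma 4.4 with $I=A$. Since $A^0$ maximizes $W$, every ratio in (4) is at most $\binom nF$. Therefore $m\le D\big(1+n\binom nF\big)$, and
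$$mD^2+1\le D^4r\binom nF .$$
Lemma 4.6 completes this case.

(b) Take $2dF+1$ disjoint simplices from $X$ in turn, each of maximum volume among the points not yet taken. The remainder $G$ has at least $(d+2)F$ points. Each of these simplices controls $G$ with bound $1$.

Choose $P\subset G$ with $|P|=F$. Let $A$ maximize $W$ among all $n$-subsets of $X$ that contain $P$. Since $|G\setminus A|\ge F$, we can choose $Q=\{q_1,\dots,q_F\}\subseteq G\setminus A$.

Define successively
$$Y_j=X\setminus(A\cup Q\cup B_1\cup\dots\cup B_{j-1}).$$
For $j\le F$, let $B_j$ be a simplex of maximum volume in $Y_j\cup\{q_j\}$ among those with vertex $q_j$. Let $B_r$ be a simplex of maximum volume in $Y_r$.

The set $R=Y_r\cup P\cup Q$ omits exactly $2dF$ points. So one of the original $2dF+1$ simplices lies in $R$. It avoids $P\cup Q$, and hence lies in every $Y_j$. By Lemma 4.5, every $B_j$ controls $R$ with bound $D^2$.

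Apply Lemma 4.4 with $I=A\setminus P$. The ratios in (4) are at most $1$, so $\sum_{i\in I}\lambda_i\le dF\cdot rD$. One of the $F+1$ parts contains no point of $P$. Computing the mass in that part gives $m\le D+dFrD$. Hence $mD^2+1\le D^4r^2$, and Lemma 4.6 applies. ∎

**Remark 1.** For $N\ge(d+2)(2F+1)$, Proposition 4.2 and Theorem 4.8 answer the other two questions. A positive margin can be guaranteed if and only if $\kappa\ge2dF$. The threshold is the same for Tverberg regions as for the whole safe region.

### 4.5 Improvement in the ADRC Algorithm

One part of the margin absorbs errors, and the other forces progress.

**Proposition 4.9.** *Let $0<\rho\le1$ and $0<\alpha\le1/2$. Suppose that the following hold at every time.*

- *The graph induced by the normal agents is $(\kappa+1)$-robust.*
- *Each normal agent $i$ chooses a $(\kappa,\rho)$-interior point $z_i$ of a Tverberg region of its neighborhood, with associated set $R_i$.*
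- *It applies (1) with $\alpha_i\in[\alpha,1-\alpha]$ and $s_i=z_i+e_i$, where $e_i\in\frac\rho2Z(z_i,R_i)$ is an arbitrary error.*

*Then safety holds, and the normal agents reach agreement at a geometric rate.*

*Proof:* Let $H_i$ be the hull of the normal states in the neighborhood of $i$. It contains $z_i+\rho Z(z_i,R_i)$, and hence $s_i$. This gives safety.

Put $\beta=\rho/4$. For a normal state $x\in R_i$, we have $s_i=\beta x+(1-\beta)y$, where
$$y=z_i+\frac{e_i-\beta(x-z_i)}{1-\beta}\in z_i+\rho Z(z_i,R_i)\subseteq H_i .$$
Average these expressions over the normal $x\in R_i$, if there are any. Then (1) is a convex combination of normal states. It gives weight at least $\gamma=\alpha\rho/(4|\mathcal V|)$ to agent $i$ and to all but $\kappa$ of its normal neighbors.

The rest is the standard argument from [16]. Fix a coordinate, and rescale so that its normal values have range $[0,1]$ at time $t$. At time $t+k$, let $L_k$ be the set of normal agents with value below $\gamma^k/2$. Let $U_k$ be the set with value above $1-\gamma^k/2$.

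These sets are disjoint, and the self-weights prevent them from growing. While both are nonempty, robustness makes one of them lose a member at each step. So every $|\mathcal V|$ steps the range is multiplied by at most $1-\gamma^{|\mathcal V|}/2$. ∎

**Remark 2.** Without errors, Vaidya's algorithm [4] works on less connected graphs. The gain here is error tolerance, together with a single certificate for the chosen point. Given the partition, $z$ and $R$, the margin can be checked by $2rN$ linear programs. For fixed $d$ and $F$, a certificate can be found in time polynomial in $N$. One enumerates the at most $(2F+1)D$ points used, their parts and the ignored points, and solves a linear program for $z$.

### 4.6 Comparison with Other Quantitative Tverberg Theorems

We now restate the results in terms of volume. Here $r\ge2$ is arbitrary and $F=r-1$.

**Corollary 4.10.** *Let $X$ consist of at least $(d+2)(2r-1)$ points of $\mathbb R^d$. Suppose that deleting any $2d(r-1)$ points leaves a hull of volume at least $1$. Then $X$ has an $r$-partition whose Tverberg region has volume at least $\rho^d$, with $\rho$ as in Theorem 4.8. If $2d(r-1)$ is replaced by a smaller number, there is no positive bound depending only on $d$ and $r$.*

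*Proof:* The region in Theorem 4.8 contains a translate of $\rho\operatorname{conv}R$.

For sharpness, fix a large set in general position inside $[-1,1]^d$, and add $F$ copies of each point $\pm Te_k$. Deleting $2dF-1$ points leaves an added point and a simplex of the fixed set. The remaining hull therefore has volume tending to infinity with $T$. However, every Tverberg region lies in $[-1,1]^d$. Rescaling proves the claim. ∎

**Corollary 4.11.** *Any $2(d+1)(r-1)+1$ convex bodies in $\mathbb R^d$ can be split into $r$ groups whose hulls contain a common translate of*
$$\frac1{(d+1)^2r}\,K,$$
*where $K$ is one of the bodies. If all the bodies have volume at least $1$, the common volume is thus at least $((d+1)^2r)^{-d}$. For $2d(r-1)$ bodies of volume $1$, no positive common volume can be guaranteed.*

*Proof:* By approximation we may assume that the bodies are full-dimensional polytopes. Let $X$ consist of all their vertices, each labeled by its body.

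Choose $A$ to maximize $W$ among the $n$-subsets whose points come from distinct bodies. The maximum is positive, since affinely independent vertices can be chosen from any $D$ of the bodies. Remove the $n$ bodies used.

Choose $B_1,\dots,B_F$ in turn, each a simplex of maximum volume among the vertices of the remaining bodies. After each choice, remove the bodies that supplied its vertices. At least one body $K$ remains. Let $B_r$ be a simplex of maximum volume among the remaining vertices. Every $B_j$ controls the vertices of $K$ with bound $1$.

Each set $A-i+x$, $x\in B$, comes from distinct bodies, so the ratios in (4) are at most $1$. The estimate in Theorem 4.7 now applies, with $R$ the vertex set of $K$. No body supplies points to two of the sets $A_j\cup B_j$, so these sets define the groups.

For the lower bound, take a box of volume $1$ along each of the $2d$ coordinate half-axes. Along the first it is $[0,T]\times[-\varepsilon,\varepsilon]^{d-1}$. Use $r-1$ copies of each box. In any $r$-partition, each of the $2d$ types is missing from some group. The common part of the hulls therefore lies in $[-\varepsilon,\varepsilon]^d$. ∎

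The earlier bounds of order $d^2r$ have advantages of their own. The theorem of [10] uses only one point from each set, and the guarantees of [10, 11] do not decay as $r$ grows. Our volume guarantee does decay with $r$, but the number of bodies is within a factor $1+1/d$ of the least possible. For safe points without a certificate, the count $2dF$ is the one that the quantitative Helly theorems [8, 9] give. Theorem 4.8 shows that, for large enough $N$, a Tverberg partition attains the same count.

## 5. An Illustrative Example

Let $d=2$, $F=1$ and $T\ge2$. Take seven states: $(\pm T,0)$, $(0,\pm T)$, $(1,1)$ and two copies of the origin. The safe region lies in $[0,1]^2$. For a margin independent of $T$, all $2dF=4$ distant states must therefore be ignored.

The choice of partition matters. Put $u=T/(T+1)$. If $\{(\pm T,0)\}$ is one part, the Tverberg region is the segment from the origin to $(u,0)$. It lies on the boundary of the safe region, so an arbitrarily small error can be unsafe.

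Now let one part consist of $(T,0)$, $(0,T)$ and a copy of the origin. The Tverberg region becomes the quadrilateral with vertices $(0,0)$, $(u,0)$, $(1,1)$ and $(0,u)$. The point $(1/2,1/2)$ is $(4,1)$-interior to it for every $T$.

## 6. Conclusion

We showed that, for more than $2(d+1)F$ states, a Tverberg partition can certify a safe point together with a margin, with no assumption on the positions of the states. For $N\ge(d+2)(2F+1)$, exactly $2dF$ states must be ignored in the worst case.

Three questions remain. We have not determined the optimal number of ignored states for $2dF<N<(d+2)(2F+1)$. We do not know whether the margin at $\kappa=2dF$ can be made independent of $F$. We also do not know whether these partitions can be found in time polynomial in $N$ and $d$, as ordinary Tverberg partitions can with randomization [15].
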